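\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\pf}{\noindent{\em Proof:}\ \ }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{\LARGE \bf A Sharp Duty Cycle for Stability of Identification\\
Dynamics at Almost Every Time Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification dynamics $\dot x=-g(t/\alpha)m(t)m^\top(t)x$ on $\R^n$, $n\ge2$. Here $m$ is a persistently exciting unit vector and $g$ is a bounded, Lipschitz, persistently exciting nonnegative gain. These dynamics are known to be stable for large $\alpha$. We show that they are asymptotically stable for almost every $\alpha>0$ if the gain is on for at least the fraction $(n-2)/(n-1)$ of the time. On each compact range of $\alpha$, the exceptional values then have Hausdorff dimension less than one, and for almost every $\alpha$ the decay is exponential up to a power of $\ln t$ in the exponent. For $n\ge3$ no smaller fraction suffices: convergence can fail for almost every $\alpha$ in any prescribed compact interval, even for smooth signals. With a sparser gain, it can fail for every $\alpha$ in the interval. For bounded regressors that may vanish, the sharp fraction is $(n-1)/n$.
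\end{abstract}

\section{Introduction}

We consider the two time scale dynamics
\begin{equation}\label{sys}
\dot x=-g(t/\alpha)\,m(t)m^\top(t)\,x,\qquad x\in\R^n,
\end{equation}
for values of the constant $\alpha>0$ that are neither large nor small. This is the error equation of a gradient identifier with regressor $m$. The gain $g\ge0$ runs on its own clock and may vanish, as it does when measurements are intermittent. Both signals are persistently exciting; see Section \ref{defs} for the precise assumptions.

The two extreme regimes are well understood. Mazenc and Malisoff \cite[Section 6.4]{MM} used frozen dynamics to build a strict Lyapunov function for (\ref{sys}) when $\alpha$ is large. For small $\alpha$ and gains having a mean value, stability follows from partial averaging \cite{PA}, and Lyapunov functions are given in \cite[Section 6.2]{MMD}. In between, the gain may be off whenever the regressor explores some direction. For periodic signals this is a resonance, and by equidistribution it can only occur for countably many $\alpha$. It is natural to ask whether failure is always an accident of this kind. Does (\ref{sys}) converge for almost every $\alpha$?

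The known criteria do not decide this. Uniform exponential stability of (\ref{sys}) is equivalent to persistent excitation of the product $\sqrt{g(t/\alpha)}\,m(t)$ \cite{A,MN}. Weaker conditions giving asymptotic stability appear in \cite{BO}, and \cite[Theorem 1.5]{CMP} determines exactly which bounds on the Gram matrices over successive windows guarantee it. These are all conditions on the product for one given $\alpha$, while we only have information on its two factors. For Kalman filtering of time-invariant systems with random erasures, Park and Sahai \cite{PS} showed that nonuniform sampling can remove resonances. Our signals are deterministic and have no stationarity, and only the one number $\alpha$ can be tuned.

We show (i) that the answer is yes if the duty cycle of $g$ is at least $(n-2)/(n-1)$, which is no restriction when $n=2$, and (ii) that for $n\ge3$ this constant cannot be lowered. Below it, one pair of smooth signals can defeat almost every $\alpha$ in an arbitrarily large compact interval.

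Section \ref{defs} collects our assumptions, and Section \ref{mains} states the main theorem. Its two parts are proved in Sections \ref{pfa} and \ref{pfb}. Section \ref{gen} treats regressors that are not normalized. Section \ref{ex} gives two examples. In the first, convergence fails for every $\alpha$ in an interval. The second shows that our dimension and decay estimates have the best possible form. Section \ref{concl} mentions an open question.

\section{Definitions, Assumptions, and Lemmas}\label{defs}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $s_+=\max\{s,0\}$. The following is the setting of \cite[Section 6.4]{MM}, whose function $h$ is our $-g$, except that we allow $g$ to be merely Lipschitz.

\begin{assumption}\label{as}
There are constants $T,\mu>0$ such that for all $t\in\R$:
\begin{itemize}
\item[$A_1$] $g:\R\to[0,\infty)$ is bounded and globally Lipschitz, and $\int_t^{t+T}g(s)\,ds\ge\mu$;
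\item[$A_2$] $m:\R\to\R^n$ is continuous, $|m|\equiv1$, and $\int_t^{t+T}m(s)m^\top(s)\,ds\ge\mu I$.
\end{itemize}
\end{assumption}

We call $(g,m)$ a {\em smooth pair} if, in addition, $g\le1$ and both signals are $C^\infty$ with all derivatives bounded.

\begin{definition}
The {\em duty cycle} of $g$ is
\[
D(g)=\lim_{\epsilon\to0^+}\ \liminf_{L\to\infty}\ \frac1L\,{\rm meas}\{s\in[0,L]:g(s)\ge\epsilon\}.
\]
\end{definition}

Condition $A_1$ implies $D(g)>0$. Let $X_\alpha$ be the fundamental matrix of (\ref{sys}) with $X_\alpha(0)=I$. Since $|x|$ is nonincreasing along solutions, (\ref{sys}) is {\em globally asymptotically stable (GAS)} exactly when $X_\alpha(t)\to0$. Uniform global asymptotic stability (UGAS) of a linear system is equivalent to uniform exponential stability. The next estimate is classical; cf.\ \cite{A}.

\begin{lemma}\label{energy}
Set $\gamma(t)=g(t/\alpha)$ and $\bar g=\sup g$, and let $|m|\le1$. For all $H>0$, each solution of (\ref{sys}) satisfies
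\[
\int_t^{t+H}\gamma(s)\big(m^\top(s)x(t)\big)^2ds\le\frac{(1+\bar gH)^2}{2}\big(|x(t)|^2-|x(t+H)|^2\big).
\]
\end{lemma}

\pf Let $Y$ be the $L^2$ norm of $\sqrt\gamma\,m^\top x$ on $[t,t+H]$, so that $2Y^2=|x(t)|^2-|x(t+H)|^2$. On this interval, $|x(s)-x(t)|\le\sqrt{\bar gH}\,Y$. Hence $s\mapsto\sqrt{\gamma(s)}\,m^\top(s)x(t)$ has $L^2$ norm at most $Y+\bar gHY$. \eop

\section{Statement of Main Result and Remarks}\label{mains}

\begin{theorem}\label{main}
Let $n\ge2$ and $R>1$.
\begin{itemize}
\item[(a)] Let Assumption \ref{as} hold with $D(g)\ge\frac{n-2}{n-1}$. Then the set of $\alpha\in[1/R,R]$ for which (\ref{sys}) is not GAS has Hausdorff dimension less than one. Moreover, there is $p>0$ such that for almost every $\alpha\in[1/R,R]$,
\begin{equation}\label{rate}
\|X_\alpha(t)\|\le\exp\big(-t/(\ln t)^p\big)\quad\text{for all sufficiently large }t.
\end{equation}
\item[(b)] If $n\ge3$ and $D_o<\frac{n-2}{n-1}$, then there is a smooth pair with $D(g)\ge D_o$ such that (\ref{sys}) fails to be GAS for almost every $\alpha\in[1/R,R]$.
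\end{itemize}
\end{theorem}

\begin{remark}\label{ends}
The restriction to a compact interval in (b) is unavoidable. Every smooth pair gives UGAS dynamics for large $\alpha$, by \cite{MM}. The same holds for small $\alpha$. Indeed, cutting time into intervals of length $\alpha T$ gives $\int_t^{t+2T}g(s/\alpha)mm^\top ds\ge(\mu^2/T-O(\alpha))I$, so Lemma \ref{energy} applies.
\end{remark}

\begin{remark}\label{idea}
The constant has a simple origin. A unit regressor reveals two directions during some short interval, so $n-1$ short observations suffice to span $\R^n$. If the gain is off less than $1/(n-1)$ of the time, it cannot block one of them for every relative phase. For (b), the blocking has to be sustained forever, and for almost all $\alpha$ at once. We do this by turning the unobserved direction so slowly that the state follows it with little loss. That slowly turning projections can transport a vector is an old idea, known from the quantum Zeno effect \cite{AV} and used to build divergent products of projections in \cite{KM}. The work in (b) lies in making one pair of signals do so for a continuum of time scales.
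\end{remark}

\section{Proof of Theorem \ref{main}(a)}\label{pfa}

We use the parameter $\beta=1/\alpha\in[1/R,R]$. This change preserves null sets and Hausdorff dimension. Let $\Lambda>0$ be a Lipschitz constant for $g$. Choose an integer $P$ with $\Lambda RT/P\le\mu/(2T)$, and set
\[
s_0=\frac{\mu}{2P},\qquad s_1=\frac TP,\qquad K=\Big\lceil\frac{RT}{s_0}\Big\rceil .
\]
Every interval of length $T$ contains a point where $g\ge\mu/T$. Therefore
\begin{equation}\label{prog}
\max_{0\le l\le K}g(s+l\xi)\ge\frac{\mu}{2T}\qquad\text{for all }s\in\R,\ \xi\in[s_0/R,Rs_1].
\end{equation}
Put $\nu=1$ if $n=2$, and $\nu=n-1-1/K$ if $n\ge3$. In both cases $\nu(1-D(g))<1$. We can thus fix $\epsilon\in(0,\mu/(6T)]$ and $\eta>0$ such that the Lipschitz function $\chi=\min\{1,(3-g/\epsilon)_+\}$ satisfies
\begin{equation}\label{dens}
\frac\nu L\int_0^L\chi(s)\,ds\le1-3\eta\qquad\text{for all large }L.
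\end{equation}
Note that $\chi=1$ where $g\le2\epsilon$, and $\chi=0$ where $g\ge3\epsilon$.

We first reduce excitation on the window $W_i=[iT,(i+1)T]$ to a test at finitely many times.

\begin{lemma}\label{test}
There is $\kappa>0$ with the following property. For each $i\ge0$ there are $t_1,\dots,t_{n-1}\in W_i$ and, if $n\ge3$, a number $s\in[s_0,s_1]$ with $t_{n-1}+s\in W_i$, such that the function
\[
\Xi_i(\beta)=\begin{cases}\chi(\beta t_1),&n=2,\\[.3em]
\sum_{j=1}^{n-2}\chi(\beta t_j)+\min\{\chi(\beta t_{n-1}),\chi(\beta t_{n-1}+\beta s)\},&n\ge3\end{cases}
\]
satisfies $\int_{W_i}g(\beta t)mm^\top dt\ge\kappa I$ whenever $\beta\in[1/R,R]$ and $\Xi_i(\beta)<1$.
\end{lemma}

\pf Fix a multiple $M\ge2$ of $P$ with $\delta:=T/M\le\min\{s_0,\epsilon/(\Lambda R)\}$. Cut $W_i$ into consecutive intervals $J_1,\dots,J_M$ of length $\delta$, and let $Q_l=\int_{J_l}mm^\top$. The tuple $(Q_l)$ lies in the compact set $\mathcal Q$ of tuples of positive semidefinite matrices of trace $\delta$ whose sum is at least $\mu I$.

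Take any tuple in $\mathcal Q$. Some $Q_l+Q_{l+1}$ has rank at least two, since otherwise all the $Q_l$ would have the same one-dimensional range. For $n=2$, this sum is positive definite and we select it.

For $n\ge3$, add at most $n-3$ further indices to obtain a set $\mathcal L$ for which $\sum_{\mathcal L}Q_l$ has rank at least $n-1$. Let $v$ be a unit vector whose span contains the kernel of this sum. Since $v^\top Q_lv\le\delta$, at least $\mu/\delta$ indices satisfy $v^\top Q_lv>0$. Some group of $M/P$ consecutive indices contains at least $2s_0/\delta$ of them. The first and last of these, $l'$ and $l''$, satisfy $s:=(l''-l')\delta\in[s_0,s_1]$. We select the sums over $\mathcal L\cup\{l'\}$ and over $\mathcal L\cup\{l''\}$, which are both positive definite.

There are only finitely many selections of this form. The least eigenvalue of the selected sums, maximized over all selections, is continuous and positive on $\mathcal Q$. So it is at least some $\kappa_o>0$. Use a maximizing selection for $W_i$. Let $t_1$ be the common endpoint of the two adjacent intervals. For $n\ge3$, let $t_2,\dots,t_{n-2}$ be the left endpoints of the other intervals from $\mathcal L$, repeating $t_1$ if needed, and let $t_{n-1}$ be the left endpoint of $J_{l'}$.

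If $\chi(\beta t)<1$, then $g(\beta\,\cdot)\ge\epsilon$ within distance $\delta$ of $t$. Thus $\Xi_i(\beta)<1$ forces $g(\beta\,\cdot)\ge\epsilon$ on all the intervals of one selected sum. We take $\kappa=\epsilon\kappa_o$. \eop

Set $F_N=\frac1N\sum_{i=0}^{N-1}\Xi_i$. This function has Lipschitz constant at most $C_1N$, with $C_1$ independent of $N$. If $F_N(\beta)\le1-\eta$, then $\Xi_i(\beta)<1$ for at least $\eta N$ indices $i<N$. Lemmas \ref{energy} and \ref{test} therefore give a constant $c_1>0$ such that
\begin{equation}\label{contract}
F_N(\beta)\le1-\eta\quad\Longrightarrow\quad\|X_{1/\beta}(NT)\|\le e^{-c_1N}.
\end{equation}

\begin{lemma}\label{avg}
For each large enough constant $C_0$, the following holds for all large $N$. The mean of $F_N$ over any interval $B\subseteq[1/R,R]$ of length $C_0/N$ is at most $1-2\eta$.
\end{lemma}

\pf The constants implied by $O(\cdot)$ do not depend on $C_0$, $N$, $i$, or $B$. Let $\beta_1$ be the left endpoint of $B$. For $\psi:\R\to[0,1]$, let $\langle\psi\rangle_i$ be the mean of $\psi(\beta iT)$ over $\beta\in B$. This is a mean of $\psi$ over an interval of length $C_0iT/N$. Translating $\psi$ by $O(1)$ therefore changes it by $O(E_i)$, where
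\[
E_i=\min\{1,N/(C_0i)\}+C_0/N
\]
and the minimum is $1$ for $i=0$. For $t\in W_i$ and $\beta\in B$, we have $\beta t=\beta iT+\beta_1(t-iT)+O(C_0/N)$. Since $\chi$ is Lipschitz,
\begin{equation}\label{single}
\mean_{\beta\in B}\chi(\beta t)=\langle\chi\rangle_i+O(E_i)\qquad\text{for all }t\in W_i.
\end{equation}
For $n\ge3$, put $\xi=\beta_1s$ and $\zeta=(\chi-\chi(\cdot+\xi))_+$. In the same way, the last term of $\Xi_i$ has mean $\langle\chi\rangle_i-\langle\zeta\rangle_i+O(E_i)$. By (\ref{prog}) and telescoping, $\chi\le\sum_{l=0}^{K-1}\zeta(\cdot+l\xi)$. Hence $\langle\chi\rangle_i\le K\langle\zeta\rangle_i+O(E_i)$. For every $n\ge2$ we get
\[
\mean_B\Xi_i\le\nu\langle\chi\rangle_i+O(E_i)
=\mean_{\beta\in B}\frac\nu T\int_{W_i}\chi(\beta t)\,dt+O(E_i),
\]
where the equality follows by averaging (\ref{single}) over $t$. Summing over $i$ and using (\ref{dens}) gives
\[
\mean_BF_N\le1-3\eta+O\Big(\frac{1+\ln C_0}{C_0}+\frac{C_0}N\Big)
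\]
for large $N$, which proves the lemma. \eop

We finish with the standard covering argument for porous sets. Let $\ell=R-1/R$, and take $C_0=A\ell$ in Lemma \ref{avg} with $A$ an integer. Fix an integer $b\ge\max\{3,C_0C_1/\eta\}$ and set $N_k=Ab^k$. The intervals of level $k$ are obtained by cutting $[1/R,R]$ into $b^k$ equal parts, so they have length $C_0/N_k$.

For large $k$, each interval of level $k$ contains a point where $F_{N_k}\le1-2\eta$. By the Lipschitz bound, it contains an interval of level $k+1$ on which $F_{N_k}\le1-\eta$. By induction on $j$, the set
\[
\mathcal B_{k,j}=\{\beta\in[1/R,R]:F_{N_l}(\beta)>1-\eta\text{ for }k\le l<k+j\}
\]
is covered by $b^k(b-1)^j$ intervals of level $k+j$. By (\ref{contract}), each $\beta$ for which GAS fails lies in $\bigcap_j\mathcal B_{k,j}$ for all large $k$. These $\beta$ thus form a set of dimension at most $\ln(b-1)/\ln b<1$.

Next let $j_k=\lceil2b\ln k\rceil$. Then $\mathcal B_{k,j_k}$ has measure at most $\ell k^{-2}$, so almost every $\beta$ lies in only finitely many of these sets. Fix such a $\beta$. Given a large $t$, choose $h$ with $N_hT\le t<N_{h+1}T$, and take $k=h-j_h$. There is $l\in[k,h)$ with $F_{N_l}(\beta)\le1-\eta$. By (\ref{contract}),
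\[
\|X_{1/\beta}(t)\|\le\exp\big(-c_1t\,b^{-j_h-1}/T\big).
\]
Since $h=O(\ln t)$, this gives (\ref{rate}) for any $p>2b\ln b$.

\section{Proof of Theorem \ref{main}(b)}\label{pfb}

\subsection{A test for nonconvergence}

Set $r=n-1$ and $\gamma(t)=g(t/\alpha)$. All our regressors have the form
\begin{equation}\label{form}
m=\big(\phi,\sqrt{1-|\phi|^2}\,\big),\qquad\phi(t)\in\R^r,\quad|\phi|\le1/2 .
\end{equation}
Given $H>0$, we say that a unit vector $f\in\R^r$ is {\em observed at time $t$} if
\[
\int_t^{t+H}\gamma(s)\big(\phi^\top(s)z\big)^2ds\ge t^{-1/2}(f^\top z)^2\qquad\text{for all }z\in\R^r.
\]
From now on, $c$ and $C$ are positive constants that may change from line to line. They do not depend on time or on the index $k$ below.

\begin{lemma}\label{drag}
Fix $\alpha$ and $H$. Suppose there are a locally Lipschitz path $y(t)$ of unit vectors in $\R^r$ and a set $\mathcal E\subseteq[1,\infty)$ with $\int_{\mathcal E}dt/t<\infty$ such that, for almost all large $t$:
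\begin{itemize}
\item[(i)] the integral of $\gamma$ over $\{s\in[t,t+H]:\phi(s)=0\}$ is at least $c$;
\item[(ii)] $|\dot y(t)|\le C/t$ and $\gamma(t)|\phi^\top(t)y(t)|\le C\sqrt{\gamma(t)}/t$;
\item[(iii)] if $t\notin\mathcal E$, then $t\dot y(t)$ is within $C/t$ of a linear combination of at most $r$ vectors observed at time $t$, with coefficients bounded by $C$.
\end{itemize}
Then (\ref{sys}) is not GAS.
\end{lemma}

\pf Let $x=(z,x_n)$ be the solution with $x(t_o)=(y(t_o),0)$, where $t_o$ is large. Put $\Delta(t)=|x(t)|^2-|x(t+H)|^2$. Then
\[
\int_{t_o}^\infty\Delta\,dt\le H,\qquad\int_{t_o}^\infty\gamma\,(m^\top x)^2dt\le\frac12 .
\]
Lemma \ref{energy} and (i) give $x_n(t)^2\le C\Delta(t)$. A second use of Lemma \ref{energy} then gives $\int_t^{t+H}\gamma(s)(\phi^\top(s)z(t))^2ds\le C\Delta(t)$. Hence $|f^\top z(t)|\le Ct^{1/4}\Delta(t)^{1/2}$ for each $f$ observed at time $t$. Since $(y^\top z)'=\dot y^\top z-\gamma(\phi^\top y)(m^\top x)$, conditions (ii) and (iii) yield
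\[
|(y^\top z)'|\le C\big(t^{-3/4}\Delta^{1/2}+t^{-2}+t^{-1}\mathbf 1_{\mathcal E}+t^{-1}\sqrt\gamma\,|m^\top x|\big),
\]
with $C$ independent of $t_o$. By the Cauchy--Schwarz inequality, the integral of the right side over $[t_o,\infty)$ is below $1/2$ when $t_o$ is large. Then $|x(t)|\ge y^\top(t)z(t)\ge1/2$ for all $t\ge t_o$. \eop

\subsection{Logarithmic time}\label{logt}

Fix an integer $b\ge\max\{R^{10},100n\}$ and write
\[
u=\log_bt,\qquad a=-\log_b\alpha,\qquad g(t)=G(u),\qquad\phi(t)=\Phi(u).
\]
Then $\gamma(t)=G(u+a)$, and $|a|\le0.1$ for $\alpha\in[1/R,R]$. We denote the base $b$ digits of a real number $a$ by $d_k(a)=\lfloor b^ka\rfloor-b\lfloor b^{k-1}a\rfloor$.

When $u=k+O(1)$, the number $b^{-k}$ is comparable to $1/t$, and a $u$-interval of length $b^{-k}$ has $t$-length comparable to $1$. If the $i$th derivatives of $G$ and $\Phi$ are $O(b^{iu})$ for each $i$, then all derivatives of $g$ and $\phi$ are bounded. The condition on $\mathcal E$ says that it has finite measure in the variable $u$. Condition (ii) holds if $y$ is Lipschitz in $u$ and $\Phi^\top y=O(b^{-u})$ wherever $G(u+a)\ne0$.

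We only construct $G$ and $\Phi$ for large $u$, and $k$ always denotes a large integer. For earlier times, we join $g$ and $\phi$ by a cutoff to fixed smooth periodic signals satisfying Assumption \ref{as}, and increase $T$.

Let $S:\R\to[0,1]$ be smooth and nondecreasing, with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S(\xi)\ge E(\xi):=\exp(-\xi^{-1/3})$ for $\xi>0$. For instance, take $S(\xi)=E(\xi)/(E(\xi)+E(1-\xi))$ on $(0,1)$. The {\em pulse} with center $u_o$ and radius $\rho$ is the function $\frac12S(2-2|u-u_o|/\rho)$. It equals $1/2$ on the middle half of its support. We will use the following fact.
\begin{itemize}
\item[(O)] Let $|u-k|\le1$. Suppose $[u,u+Cb^{-k}]$ contains an interval of length $ck^{-2}b^{-k}$ on which $\Phi$ is a multiple of a fixed unit vector $f$, and on which $|\Phi|$ and $G(\cdot+a)$ are at least $S(ck^{-2})/2$. Then $f$ is observed at time $t=b^u$, for a suitable fixed $H$.
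\end{itemize}
Indeed, the integral of $\gamma|\phi|^2$ over the corresponding $t$-interval is at least $\exp(-Ck^{2/3})$. This exceeds $t^{-1/2}$ for large $k$.

\subsection{The signals}

Now let $r\ge2$ and take $b\equiv1\pmod r$. For $i=0,\dots,b-1$, set
\[
\psi_i(s)=\min\Big\{i,\ 10b^2\Big(s-\frac12-\frac{i}{10b}\Big)_+\Big\}.
\]
Thus $\psi_i$ rises from $0$ to $i$ with slope $10b^2$ on a subinterval of $[0.5,0.6]$. These subintervals are at least $1/(10b^2)$ apart. Define
\[
\sigma(w,a)=\lfloor a\rfloor+\sum_{l\ge0}\psi_{d_{l+1}(a)}(w-l).
\]
Since $b\equiv1$, we have $\lfloor a\rfloor+d_1(a)+\dots+d_k(a)\equiv\lfloor b^ka\rfloor$ modulo $r$. For $w\in[k-0.4,k+1.5]$, $a\in\R$, and $j\in\Z$, it follows that
\begin{align}
\sigma(w,a)&\equiv\lfloor b^ka\rfloor+\psi_{d_{k+1}(a)}(w-k)\pmod r,\label{sig1}\\
\sigma(w,a+jb^{-k})&\equiv\sigma(w,a)+j\pmod r.\label{sig2}
\end{align}

\smallskip\noindent{\em The gain.}
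Cut each $[k,k+1)$ into half-open {\em cells} of length $b^{-k-1}$. Call a cell {\em off} if it contains a point $w$ with $\dist(\sigma(w,w),r\Z)<1$, and {\em on} otherwise. Give a cell $\mathcal C$ the {\em margin} $\rho_{\mathcal C}=b^{-k-3}$ if its left endpoint lies in $[k+0.2,k+1.2)$. Set
\[
G(w)=\prod_{\mathcal C\ {\rm off}}S\Big(\frac{\dist(w,\mathcal C)}{\rho_{\mathcal C}}-1\Big).
\]
Then $G$ vanishes within distance $\rho_{\mathcal C}$ of each off cell $\mathcal C$. Each margin is at most $1/b$ times the length of either neighboring cell. So $G=1$ on every on cell, apart from at most a fraction $2/b$ at each end. The required derivative bounds hold.

Consider $rb$ consecutive cells in $[k,k+1)$. For all but at most one digit $i$, the function $\psi_i(\cdot-k)$ is a constant integer on their union. For such an $i$, (\ref{sig1}) shows that exactly one of the $r$ cells with $d_{k+1}=i$ is off. These blocks of cells have bounded $t$-length, and $dt/du$ varies on each by a factor tending to $1$. Hence $A_1$ holds, and
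\[
D(g)\ge\Big(1-\frac1r\Big)\Big(1-\frac1b\Big)\Big(1-\frac4b\Big).
\]
We take $b$ large enough that this is at least $D_o$.

\smallskip\noindent{\em The regressor.}
Extend the standard basis $e_1,\dots,e_r$ of $\R^r$ to all integer indices by $e_{j+r}=-e_j$. Define $\Omega e_j=e_{j-1}-e_{j+1}$ if $r\ge3$, and $\Omega e_j=-e_{j+1}$ if $r=2$. In both cases,
\begin{equation}\label{om}
\Omega^\top=-\Omega,\qquad e_{j+1}^\top\Omega e_j=-1\quad\text{for all }j\in\Z.
\end{equation}
Put $\omega=5\pi b^2$. Let $U(u)$ be the Lipschitz path of orthogonal matrices with $U(0)=I$, with $U'=\omega U\Omega$ on the intervals $[k+0.4,k+0.7]$, and with $U'=0$ elsewhere.

At each point $u_j=jb^{-k}\in[k,k+1)$, place a pulse of radius $b^{-k-3}$ multiplied by the vector $U(u_j)e_{-j}$. Let $\Phi$ be the sum of these terms, whose supports are disjoint. The directions of $r$ consecutive pulses in $[k,k+1)$ are within $O(b^{-k})$ of an orthonormal basis, and $m=(0,1)$ between pulses. Hence $A_2$ holds, and $(g,m)$ is a smooth pair.

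\subsection{Verification of the test}

By the Borel--Cantelli lemma, almost every $a\in[-0.1,0.1]$ satisfies
\begin{equation}\label{dio}
\dist(b^{k+1}a,\Z)\ge k^{-2}\qquad\text{for all large }k.
\end{equation}
Fix such an $a$. For $l\in\Z$ and $s\in[0,1]$, let $v(l+s)=\cos(\pi s/2)e_l+\sin(\pi s/2)e_{l+1}$. We apply Lemma \ref{drag} with
\[
\theta(u)=\sigma(u+a,a),\qquad y=U(u)\,v(\theta(u)).
\]
This path is Lipschitz in $u$. Call an integer {\em hidden at $u$} if it is congruent modulo $r$ to $\lfloor\theta(u)\rfloor$ or to $\lceil\theta(u)\rceil$. Thus $-j$ is hidden at $u$ exactly when $\dist(\theta(u)+j,r\Z)<1$.

\smallskip\noindent{\em Condition (i).}
Translate an on cell of $[k,k+1)$ by $-a$. The translate meets at most two pulses of $\Phi$, each of length at most $2b^{-k-2}$. So $G(\cdot+a)=1$ and $\Phi=0$ on at least a fraction $1-8/b$ of it. On cells occur with bounded gaps in $t$, which gives (i).

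\smallskip\noindent{\em Condition (ii).}
Take the pulse centered at $u_j\in[k,k+1)$, and set $w=u_j+a$. By (\ref{sig2}), $\sigma(w,w)\equiv\theta(u_j)+j$. If $-j$ is hidden at $u_j$, then the cell of $w$ is off. Its margin is at least $b^{-k-3}$ because $w<k+1.2$, so $G(\cdot+a)$ vanishes on the whole pulse. If $-j$ is not hidden at $u_j$, then $y$ is orthogonal to the direction of the pulse at $u_j$. In this case $\Phi^\top y=O(b^{-k})$ on the pulse.

\smallskip\noindent{\em Condition (iii).}
The function $\theta$ varies only when $u+a\in[k+0.5,k+0.6]$ for some $k$. So $y$ is locally constant outside the intervals $[k+0.4,k+0.7]$. On these intervals,
\[
U^\top\frac{dy}{du}=\omega\Omega v(\theta)+\frac{d}{du}v(\theta)\qquad\text{a.e.}
\]
Where $\theta$ is a constant integer $l$, the right side is $\omega\Omega e_l$, which is orthogonal to $e_l$. Where $\theta=l+s$ with $0<s<1$, we have $\theta'=10b^2$, so
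\[
\frac{d}{du}v(\theta)=\omega\big(-\sin(\pi s/2)e_l+\cos(\pi s/2)e_{l+1}\big).
\]
By (\ref{om}), this cancels the components of $\omega\Omega v(\theta)$ along $e_l$ and $e_{l+1}$. In both cases, $dy/du$ is a bounded combination of the vectors $U(u)e_i$ for which $i\in\{1,\dots,r\}$ is not hidden at $u$.

In each $[k,k+1)$ there are at most $b$ points where $\lfloor\theta\rfloor$ or $\lceil\theta\rceil$ is discontinuous. Let $\mathcal E$ correspond to the union of their $3rb^{-k}$-neighborhoods, which has finite measure. Take $u\in[k+0.4,k+0.7]$ outside this union, and an index $i$ that is not hidden at $u$. Choose
\[
u_j\in[u+b^{-k},\,u+(r+1)b^{-k}]\quad\text{with}\quad-j\equiv i\pmod r,
\]
and set $w=u_j+a$. For every $w'$ in the cell of $w$, (\ref{sig1}) and (\ref{sig2}) give
\[
\sigma(w',w')\equiv\sigma(w',w)\equiv\theta(w'-a)+j\pmod r.
\]
Since $-j$ is not hidden at $w'-a$, this cell is on. Its neighbors have margin exactly $\rho=b^{-k-3}$, which is also the radius of the pulse at $u_j$.

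By (\ref{dio}), $w$ is at distance at least $k^{-2}\rho$ from both ends of its cell. Move from $w$ away from the nearer end, by a distance between $(1-\frac23k^{-2})\rho$ and $(1-\frac13k^{-2})\rho$. The resulting points are at least $(1+\frac13k^{-2})\rho$ from the nearer end and at least $2\rho$ from the other. So $G\ge S(k^{-2}/3)$ there, and $|\Phi|\ge S(k^{-2}/3)/2$ at their translates by $-a$. By (O), the vector $U(u_j)e_{-j}$ is observed at time $b^u$. It is within $O(b^{-k})$ of $\pm U(u)e_i$, which proves (iii).

\smallskip
Lemma \ref{drag} now shows that (\ref{sys}) is not GAS. This completes the proof of Theorem \ref{main}.

\section{More General Regressors}\label{gen}

Dropping the normalization of $m$ shifts the threshold by exactly one dimension.

\begin{theorem}\label{unnorm}
Let $n\ge1$, and replace $|m|\equiv1$ by $|m|\le1$ in $A_2$. The conclusions of Theorem \ref{main}(a) hold if $D(g)\ge(n-1)/n$. If $n\ge2$, the conclusion of Theorem \ref{main}(b) holds for each $D_o<(n-1)/n$.
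\end{theorem}

\pf In Lemma \ref{test}, let $\mathcal Q$ allow all traces at most $\delta$, and omit the step with two adjacent intervals. If $n=1$, select one nonzero $Q_l$ and take $\nu=1$. If $n\ge2$, select at most $n-1$ indices whose sum has rank at least $n-1$, and then select $l'$ and $l''$ as before. Now $\Xi_i$ has $n-1$ single terms and one minimum, so we take $\nu=n-1/K$. The rest of Section \ref{pfa} is unchanged.

For the second assertion, use Section \ref{pfb} with $r=n$ and $m=\phi$. The proof of Lemma \ref{drag} applies with $x=z$. \eop

\begin{remark}
For $n=1$, Theorem \ref{unnorm} says that $\int_0^\infty g(t/\alpha)m(t)^2dt=\infty$ for almost every $\alpha$, with no condition on the duty cycle. This applies to the nonlinear systems $\dot x=f(x,t,t/\alpha)$ of \cite{MM}. Suppose that a $C^1$ function $V(x,t)$ lies between two $\mathcal K_\infty$ functions of $|x|$, and that
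\[
V_t+V_xf(x,t,\tau)\le-g(\tau)m(t)^2\,W(V),
\]
with $W$ continuous and positive definite. For almost every $\alpha$, the divergence of the integral prevents $V$ from decreasing to a positive limit, so all solutions tend to zero.
\end{remark}

\section{Examples}\label{ex}

Both examples use regressors of the form (\ref{form}) and the notation of Section \ref{logt}.

\subsection{Failure for every $\alpha$ in an interval}

With a sparser gain, the null set left out of Theorem \ref{main}(b) can be removed.

\begin{theorem}\label{every}
For each $n\ge3$ and $R>1$, there is a smooth pair such that (\ref{sys}) is not GAS for any $\alpha\in[1/R,R]$.
\end{theorem}

By Remark \ref{ends}, these dynamics are nevertheless UGAS for all small and all large $\alpha$. By Theorem \ref{main}(a), no such pair exists for $n=2$.

\medskip
\pf Put $\rho_k=b^{-k-4}$ and $\ell_k=b^{-k-2}$. Let $G$ be the sum of the pulses of radius $\rho_k$ centered at the points $w_o\in b^{-k}\Z\cap[k,k+1)$. Then $A_1$ holds. We call the translates of these pulses by $-a$ {\em gain pulses}.

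A {\em $k$-zone} is an interval of length $\ell_k$ on which $(d_{k+1},d_{k+2})=(0,1)$. Let $\tau_k(u)=2-4|u-u_o|/\ell_k$ on the $k$-zone with center $u_o$, and $\tau_k=0$ off the $k$-zones. Then $\tau_k$ has period $b^{-k}$, and $\tau_k\tau_{k+1}\equiv0$. Set
\[
\lambda_k(u)=\min\{1,(3.5-5|u-k|)_+\},\qquad\rho(u)=\rho_k\ \text{ for }u\in[k+0.2,k+1.2).
\]
A {\em comb} on an interval is obtained by cutting it into $2b^4-1$ equal parts and placing a pulse, or {\em tooth}, on the first, third, \dots, last part. Let $\Phi$ be the sum of the following terms.
\begin{itemize}
\item[(1)] For each $k$-zone whose center satisfies $|u_o-k|<0.7$, take the comb with center $u_o$ and radius
\[
h(u_o)=(2-\lambda_k(u_o))\ell_k/4-\rho(u_o),
\]
multiplied by $-\sin(\lambda_k(u_o))e_1+\cos(\lambda_k(u_o))e_2$. Note that $\ell_k/5\le h(u_o)\le\ell_k/2$.
\item[(2)] For each $i\in\{2,\dots,r\}$ and each interval of length $\ell_k$ in $[k,k+1)$ on which $d_{k+2}=i$, take the comb on its middle half, multiplied by $e_i$.
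\end{itemize}
These terms have disjoint supports, since in $[k,k+1)$ the different kinds occupy different values of $d_{k+2}$. At every large $u$ some $\lambda_k$ equals $1$. So the directions $e_2,\dots,e_r$, and a direction within $O(1/t)$ of $-\sin(1)e_1+\cos(1)e_2$, recur with bounded gaps in $t$. The gaps between teeth, where $m=(0,1)$, recur as well. Hence $(g,m)$ is a smooth pair.

Fix any $a\in[-0.1,0.1]$. We apply Lemma \ref{drag} with
\[
\theta(u)=\sum_k\min\{\lambda_k(u),\tau_k(-a)\},\qquad y=\cos(\theta)e_1+\sin(\theta)e_2 .
\]
At each $u$ at most one term of the sum is nonzero, and $y$ is Lipschitz in $u$.

\smallskip\noindent{\em Condition (i).}
A tooth that meets a gain pulse has length at most $1/b$ times the radius of that pulse. Each tooth is adjacent to a gap of its own length. So the middle half of each gain pulse near $u=k$ contains an interval of length $cb^{-k}$ on which $\Phi=0$.

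\smallskip\noindent{\em Condition (ii).}
Suppose that the gain pulse centered at $w_o-a$ overlaps a comb of type (1) in the $k$-zone centered at $u_o$. Then $|w_o-k|<1$, so $w_o\in b^{-k}\Z$. The radius of the gain pulse is at most $\rho(u_o)$, so
\[
|w_o-a-u_o|<(2-\lambda_k(u_o))\ell_k/4 .
\]
Hence $\tau_k(-a)=\tau_k(w_o-a)>\lambda_k(u_o)$, and so $\theta(u_o)=\lambda_k(u_o)$. Thus $y$ is orthogonal to the direction of the comb at $u_o$, and $\Phi^\top y=O(b^{-k})$ on the comb.

Suppose instead that the gain pulse overlaps a comb of type (2) in $[k,k+1)$. Then $w_o\in b^{-k-1}\Z$ and the pulse has radius at most $\ell_k/b$. So $d_{k+2}(-a)=d_{k+2}(w_o-a)=i\ge2$. This gives $\tau_k(-a)=\tau_{k+1}(-a)=0$. Hence $y=e_1$ on $[k,k+1]$, and $\Phi^\top y=0$ on the comb.

\smallskip\noindent{\em Condition (iii).}
Almost everywhere, $\theta'(u)\ne0$ implies that $0.5<|u-k|<0.7$ and $\theta(u)=\lambda_k(u)<\tau_k(-a)$ for some $k$. Declare such a $u$ exceptional if $\tau_k(-a)-\lambda_k(u)\le k^{-2}$ or $|u-k|\ge0.7-k^{-2}$. For each $k$ this removes measure $O(k^{-2})$, so the resulting set $\mathcal E$ is admissible.

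For any other such $u$, take a gain pulse with center $w_o-a\in[u+b^{-k},u+2b^{1-k}]$. Since $\tau_k(w_o-a)=\tau_k(-a)>0$, this center lies in a $k$-zone, with center $u_o$ say. The radius of the gain pulse is now exactly $\rho(u_o)$, and
\[
|w_o-a-u_o|=(2-\tau_k(-a))\ell_k/4\le h(u_o)+\rho(u_o)-k^{-2}\ell_k/8 .
\]
So the gain pulse either lies inside the interval carrying the comb, or covers an end segment of it of length at least $ck^{-2}b^{-k}$. In both cases it overlaps one tooth in an interval of length at least $ck^{-2}b^{-k}$. Apply (O) to the middle third of that interval. It shows that the direction of the comb is observed at time $b^u$. This direction is within $O(b^{-k})$ of $-\sin(\theta(u))e_1+\cos(\theta(u))e_2$, of which $dy/du$ is a bounded multiple. This proves (iii), and Lemma \ref{drag} gives the theorem. \eop

\subsection{Convergence without a strict Lyapunov function}

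Our second example shows that neither the dimension bound nor the exponent $p$ in Theorem \ref{main}(a) can be chosen independently of the signals, even if the gain is almost always on.

\begin{theorem}\label{sharp}
Let $n\ge2$, $R>1$, $p>0$, and $D_o,s\in(0,1)$. There is a smooth pair with $D(g)\ge D_o$ for which the set of $\alpha\in[1/R,R]$ where GAS fails has Hausdorff dimension at least $s$, and for which (\ref{rate}) fails for almost every $\alpha\in[1/R,R]$.
\end{theorem}

\pf Fix an integer $q\ge6$ with $5/q\le1-D_o$, and let $b$ be a large multiple of $q$. Let $\Gamma:\R\to[0,1]$ be smooth and $1$-periodic, with $\Gamma=0$ on $[1/q,4/q]$, and $\Gamma=1$ on $[5/q,1]$ and near $0$. Set $G(w)=\Gamma(b^{k+1}w)$ on $[k,k+1)$. Let $\Phi$ be the sum of the pulses of radius $b^{-k-4}$ centered at the points $jb^{-k}\in[k,k+1)$, multiplied by $e_j$, where again $e_{j+r}=-e_j$. This is a smooth pair with $D(g)\ge D_o$.

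Let $\mathcal D=\Z\cap[2b/q,3b/q)$. If $d_{k+2}(a)\in\mathcal D$, then $b^{k+1}a$ has fractional part in $[2/q,3/q)$. The pulses meeting $[k-a,k+1-a)$ have centers in $b^{-k-1}\Z$ and radii at most $b^{-k-1}/q$. So $G(u+a)\Phi(u)=0$ on that interval. The vector $(e_1,0)$ is then a constant solution of (\ref{sys}) for $t\in[\alpha b^k,\alpha b^{k+1}]$.

Consequently, GAS fails if all but finitely many digits of $a$ lie in $\mathcal D$. These $a\in[-\log_bR,\log_bR]$ form a set of dimension $\ln(b/q)/\ln b$, by the formula for self-similar sets \cite[Chapter 9]{F}. This is at least $s$ for large $b$.

Next put $k=i^2$ and $j=\lfloor\log_qi\rfloor$. The event $d_{k+2}(a),\dots,d_{k+j+1}(a)\in\mathcal D$ has probability $q^{-j}\ge1/i$ for $a$ uniform modulo $1$. These events are independent for different $i$, so almost every $a$ belongs to infinitely many of them. When the event occurs, consider the solution that equals $(e_1,0)$ on $[\alpha b^k,\alpha b^{k+j}]$. Since $g\le1$, it satisfies $|x(0)|\le\exp(\alpha b^k)$. At $t=\alpha b^{k+j}$ we get
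\[
\|X_\alpha(t)\|\ge\exp(-tb^{-j}).
\]
Here $b^j\ge i^{\log_qb}/b$ and $\ln t=O(i^2)$. So (\ref{rate}) fails once $\log_qb>2p$. \eop

If we take $D_o\ge(n-2)/(n-1)$, then for almost every $\alpha\in[1/R,R]$ these dynamics are GAS but not UGAS. For those $\alpha$ they have no strict Lyapunov function in the sense of \cite{MM}, since such a function implies UGAS. Theorem \ref{main}(a) therefore cannot be obtained from Lyapunov functions of that kind.

\section{Conclusion}\label{concl}

Under Assumption \ref{as}, the least duty cycle that guarantees convergence of (\ref{sys}) for almost every $\alpha$ is $(n-2)/(n-1)$. It rises to $(n-1)/n$ when the regressor may vanish. For $n\ge3$, the slow and fast stability regimes can be separated by an arbitrarily long interval that contains no convergent value of $\alpha$.

The gain in Theorem \ref{every} has a small duty cycle. We have not determined whether failure at every point of an interval, as opposed to almost every point, can occur for all duty cycles below $(n-2)/(n-1)$.

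\end{document}
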